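\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{assumption}[1]{\par\medskip\noindent\textbf{Assumption (#1).}\itshape}{\par\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
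\newcommand{\Id}{\mathrm{Id}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\lowlim}{\operatorname{lim\,inf}_{*}}

\begin{document}

\begin{center}
{\Large\textbf{Mean Field Games with Oblique Reflection in an Orthant:\\[3pt]
Nondegenerate Diffusions under the Completely-S Condition}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study mean field games in which the state is a diffusion in $\R^d_+$ with controlled drift and volatility, reflected according to a constant matrix $R$. The data are continuous with standard growth, the drift and volatility are Lipschitz in the state, and the volatility is uniformly elliptic. We prove that a relaxed Markovian equilibrium exists whenever $R$ is completely-S, and that it can be taken strict under a convexity assumption. The condition on $R$ is necessary for the state process to exist from every starting point, and it does not make the Skorokhod problem uniquely solvable. The main step is a comparison principle for viscosity solutions of uniformly parabolic Bellman--Isaacs equations with such coefficients, valid for every completely-S matrix and in every dimension. An example shows that, without ellipticity, the game may have no equilibrium.
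\end{abstract}

\section{Introduction}

Mean field games (MFGs) originate in \cite{HMC,LL}. They replace a game between many similar players by a control problem for one player, together with a fixed-point condition on the law of that player's state. When the state records queue lengths, heavy traffic turns it into a reflected diffusion. A single queue lives on the half-line. A network of $d$ stations lives in the orthant $\R^d_+$, and the reflection is oblique, because idleness at one station changes the input of the others \cite{HR,Wil}.

We consider the game in which every player operates such a network. Given a flow of probability measures $\mu=(\mu_t)_{t\in[0,T]}$ on $\R_+^d$, the player minimizes
\begin{equation}\label{cost}
\E\left[\int_0^T f(t,X_t,\mu_t,u_t)\,\dd t+\int_0^T h(t,X_t,\mu_t)\cdot\dd K_t+g(X_T,\mu_T)\right]
\end{equation}
subject to
\begin{equation}\label{state}
\begin{cases}
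\dd X_t=b(t,X_t,\mu_t,u_t)\,\dd t+\sigma(t,X_t,\mu_t,u_t)\,\dd B_t+R\,\dd K_t,\qquad X_0\sim\lambda,\\[3pt]
X_t\in\R^d_+,\qquad \int_0^T X^i_t\,\dd K^i_t=0\quad(1\le i\le d).
\end{cases}
\end{equation}
Each $K^i$ is continuous, non-decreasing and starts from $0$. The column $R_i$ of $R$ is the direction of reflection on the face $\{x_i=0\}$. The flow is an equilibrium if $\mu_t=\mathrm{Law}(X_t)$ for all $t$, for some optimal state process $X$.

Without reflection, Lacker \cite{Lac} obtained equilibria from the relaxed controls of \cite{EHJ,HL}. Reflected games were derived from queueing models by Bayraktar, Budhiraja and Cohen \cite{BBC}. Our starting point is the paper of Laayoun, Jarni and Missaoui \cite{LJM}, which treats \eqref{cost}--\eqref{state} for $d=1$ with controlled volatility. Related results use penalization \cite{LM}, interaction through the controls \cite{BWY}, linear programming \cite{LYZ} or Neumann problems in smooth domains \cite{Ric}. In these settings the Skorokhod problem is well posed. In \cite{LJM}, a pathwise stability estimate for the reflected equation is what makes the optimal cost continuous in $\mu$.

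For networks, the natural hypothesis is much weaker. Nondegenerate semimartingale reflected Brownian motion exists from every starting point if and only if $R$ is \emph{completely-S} \cite{RW,TW}. For such matrices the Skorokhod problem may have several solutions \cite{BEK}, and pathwise uniqueness can fail even for Brownian input \cite{BB}. The analytic theory meets the same obstacle. The comparison theorem of Dupuis and Ishii \cite{DIpde} for domains with corners allows degenerate equations and curved faces, but it rests on a geometric condition of the kind that makes the Skorokhod map Lipschitz \cite{DIsp}. This already excludes the completely-S matrix $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$. The published results known to us under the sharp condition concern uncontrolled processes. They give uniqueness in law for constant coefficients \cite{TW,DW}, and for variable coefficients in dimension two \cite{CK}.

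We prove a comparison principle for uniformly parabolic Bellman--Isaacs equations in $\R^d_+$, for every constant completely-S matrix (Theorem \ref{thm:comparison}). The coefficients are continuous, and the drift and volatility are Lipschitz in $x$. It follows that the player's value function is the unique viscosity solution of its Bellman equation with polynomial growth, and that it is continuous in $\mu$. This yields relaxed and Markovian equilibria (Theorems \ref{thm:existence} and \ref{thm:markov}). On the half-line, ellipticity is not needed for the existence of a relaxed equilibrium \cite{LJM}. In the orthant it cannot be dropped (Proposition \ref{prop:example}).

The idea of the comparison proof is as follows. Suppose that a subsolution $v$ and a supersolution $w\ge v$ touch, with value $0$, on an edge of the orthant. The principal part of the equation is positively homogeneous. Hence, away from the edge and up to lower order terms, all the functions $w-v+\theta w$ with $\theta\ge0$ are supersolutions of one Pucci equation. We blow up along scales at which the gap $w-v$ is smallest relative to the size of $v$ and $w$. If the limits are constant in time and along the edge, then $\theta$ can be increased indefinitely without losing positivity. This is impossible, because the limit of $w$ changes sign. For constant coefficients, the required invariance is obtained by regularizing along the edge. That case gives a Liouville theorem, which in turn supplies the invariance for variable coefficients.

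The gain of positivity from scale to scale plays the role of the Krein--Rutman arguments of \cite{BP,KW,TW}. The form of Lemma \ref{lem:hopf} is borrowed from the proof of the boundary Harnack principle by De Silva and Savin \cite{DS}. The iteration on difference quotients is that of \cite[Section 5.3]{CC}, and the combination of blow-up and a Liouville theorem is in the spirit of \cite{Sim}. The fixed-point scheme follows \cite{Lac,LJM}, and the Markovian reduction adapts the concatenation method of \cite{BS}.

Section \ref{sec:main} gives the assumptions and the main results, with the proof of Theorem \ref{thm:markov} and the counterexample. Section \ref{sec:comparison} proves Theorem \ref{thm:comparison}, and Section \ref{sec:existence} proves Theorem \ref{thm:existence}. The Appendix states the main classical results that we use.

\section{Assumptions and the main results}\label{sec:main}

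We write $\jx=(1+|x|^2)^{1/2}$, and $I(x)=\{i:x_i=0\}$ for $x\in\R^d_+$. For a Polish metric space $E$, the space $\cP_2(E)$ of laws with a finite second moment carries the $2$-Wasserstein distance. For $\nu\in\cP_2(\R^d_+)$ we put $|\nu|_2^2=\int|x|^2\nu(\dd x)$. A \emph{flow} is an element of $C([0,T];\cP_2(\R^d_+))$, and convergence of flows is uniform in time.

\subsection{The reflection matrix}

\begin{assumption}{S}
The matrix $R\in\R^{d\times d}$ is completely-S: for every nonempty $I\subset\{1,\dots,d\}$ there is $\xi\in(0,\infty)^I$ such that all coordinates of $R_{II}\,\xi$ are positive.
\end{assumption}

The transpose of a completely-S matrix is completely-S \cite[Lemma 3]{RW}. Thus for every nonempty $I$ there is $p_I\in\R^d$, with positive coordinates in $I$ and zero coordinates outside $I$, such that
\begin{equation}\label{pI}
R_i\cdot p_I>0\qquad\text{for } i\in I.
\end{equation}
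For $0\le k\le d$, let $O_k=\R_+^k\times\R^{d-k}$. Test functions of the following kind are classical (compare \cite{DIpde}), and we include a construction.

\begin{lemma}\label{lem:test}
Assume (S).
\begin{itemize}
\item[(i)] There is a smooth function $G$ such that $G$, $\nabla G$, $\nabla^2G$ and $x\cdot\nabla G$ are bounded on $O_k$, and $R_i\cdot\nabla G\ge1$ on $O_k\cap\{x_i=0\}$ for $i\le k$.
\item[(ii)] There is a smooth function $\Theta$ on $\R^d_+$ such that $c\jx\le\Theta\le C\jx$, $|\nabla\Theta|\le C$, $|\nabla^2\Theta|\le C/\jx$, and $R_i\cdot\nabla\Theta(x)<0$ for $i\in I(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $p_\emptyset=0$. Rescaling the $p_I$ by induction on $|I|$, we may assume that $(p_{I\cup\{i\}})_j\le(p_I)_j$ for $j\in I$. Define on $\R^d$
\[
G_0(x)=\min_{I\subset\{1,\dots,k\}}\big(p_I\cdot x+k-|I|\big).
\]
This function is Lipschitz, and $0\le G_0\le k$ on $O_k$. If $x\in O_k$, $x_i=0$ and $i\notin I$, the term indexed by $I\cup\{i\}$ is smaller than the term indexed by $I$ by at least $1$. Hence, within a fixed distance of this face, $\nabla G_0$ is almost everywhere one of the $p_I$ with $i\in I$. Also $|x\cdot\nabla G_0-G_0|\le k$ almost everywhere. By \eqref{pI}, a large multiple of a mollification of $G_0$ at a small scale has the required properties.

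(ii) Take $k=d$, $y=Ax/\jx$ and $\Theta(x)=\jx e^{-G(y)}$. Then
\[
\jx\,\nabla\log\Theta=\frac{x}{\jx}\big(1+y\cdot\nabla G(y)\big)-A\nabla G(y),
\]
and it suffices to choose the constant $A$ large.
\end{proof}

\subsection{The Bellman--Isaacs equation}

Let $U,U'$ be nonempty sets and let
\[
F(t,x,p,X)=\inf_{u\in U}\sup_{u'\in U'}\Big\{\tfrac12\tr(\sigma\sigma^\top X)+b\cdot p+f\Big\},
\]
where $(b,\sigma,f)$ takes values in $\R^d\times\R^{d\times d}\times\R$ and is evaluated at $(t,x,u,u')$. With time running forward, we consider
\begin{equation}\label{pde}
\partial_tv=F(t,x,\nabla v,\nabla^2v),\qquad R_i\cdot\nabla v+h_i(t,x)=0\ \text{ on }\{x_i=0\}.
\end{equation}

\begin{assumption}{H}
On $[0,T]\times\R^d_+$, and uniformly in $(u,u')$, the functions $b,\sigma,f,h$ are continuous and locally bounded. There are constants $C,\beta>0$ such that $b$ and $\sigma$ are $C$-Lipschitz in $x$, $|b|+|\sigma|\le C\jx$, and $\sigma\sigma^\top\ge\beta\,\Id$.
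\end{assumption}

The boundary condition is understood in the usual viscosity sense \cite{CIL,DIpde}. Local extrema are always taken relative to the domain of the function.

\begin{definition}\label{def:visc}
An upper semicontinuous function $v$ is a \emph{subsolution} of \eqref{pde} if, whenever $\varphi$ is $C^2$ and $v-\varphi$ has a finite local maximum at $(t,x)$, we have at that point
\[
\partial_t\varphi\le F(t,x,\nabla\varphi,\nabla^2\varphi)\qquad\text{or}\qquad R_i\cdot\nabla\varphi+h_i\ge0\ \text{ for some }i\in I(x).
\]
A \emph{supersolution} is lower semicontinuous and is defined with local minima and both inequalities reversed. A \emph{solution} is both a subsolution and a supersolution.
\end{definition}

\begin{theorem}\label{thm:comparison}
Assume (S) and (H). Let $v$ be upper semicontinuous and $w$ lower semicontinuous on $[0,T]\times\R^d_+$, both of polynomial growth. Suppose that $v$ is a subsolution and $w$ a supersolution of \eqref{pde} on $(0,T]\times\R^d_+$. If $v(0,\cdot)\le w(0,\cdot)$, then $v\le w$.
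\end{theorem}

\subsection{Relaxed MFGs with oblique reflection}

\begin{assumption}{A}
The control set $U$ is a compact metric space, and $\lambda\in\cP_2(\R^d_+)$. The functions $b,\sigma,f,h,g$ in \eqref{cost}--\eqref{state} are jointly continuous on $[0,T]\times\R^d_+\times\cP_2(\R^d_+)\times U$. For some $C$, the functions $b$ and $\sigma$ are $C$-Lipschitz in $x$ and, at every $(t,x,\nu,u)$,
\[
|b|+|\sigma|+|h|\le C(\jx+|\nu|_2),\qquad |f|+|g|\le C(\jx^2+|\nu|_2^2).
\]
\end{assumption}

\begin{assumption}{V}
There is $\beta>0$ such that $\sigma\sigma^\top\ge\beta\,\Id$.
\end{assumption}

\begin{assumption}{C}
For every $(t,x,\nu)$, the set $\{(b,\sigma\sigma^\top,f+e)(t,x,\nu,u):u\in U,\ e\ge0\}$ is convex.
\end{assumption}

Let $\Omega=\mathcal C^+\times\mathcal U\times\mathcal A^+$. Here $\mathcal C^+=C([0,T];\R^d_+)$, and $\mathcal A^+$ consists of the paths in $\mathcal C^+$ that start from $0$ and have non-decreasing coordinates. The compact space $\mathcal U$ consists of the measures $q_t(\dd u)\dd t$ on $[0,T]\times U$, where each $q_t$ is a probability measure. We denote the coordinates by $(X,Q,K)$ and the canonical filtration by $(\mathcal F_t)$.

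\begin{definition}
Given a flow $\mu$, the set $\cR(\mu)$ of \emph{control rules} consists of the laws $P$ on $\Omega$ under which $X_0\sim\lambda$, $\int_0^TX^i_t\,\dd K^i_t=0$ for every $i$, and
\[
Y_t=X_t-X_0-\int_0^t\!\!\int_Ub(s,X_s,\mu_s,u)\,Q_s(\dd u)\dd s-RK_t
\]
is a local martingale with quadratic variation $\int_0^t\int_U\sigma\sigma^\top(s,X_s,\mu_s,u)\,Q_s(\dd u)\dd s$. The cost of $P$ is
\[
J(\mu,P)=\E^P\left[\int_0^T\!\!\int_Uf(t,X_t,\mu_t,u)\,Q_t(\dd u)\dd t+\int_0^Th(t,X_t,\mu_t)\cdot\dd K_t+g(X_T,\mu_T)\right],
\]
and $\cR^*(\mu)$ is the set of minimizers of $J(\mu,\cdot)$ in $\cR(\mu)$.
\end{definition}

\begin{definition}
For $P\in\cP_2(\Omega)$, let $\mu^P_t=P\circ X_t^{-1}$. We call $P$ a \emph{relaxed MFG solution} if $P\in\cR^*(\mu^P)$. It is \emph{Markovian} if $Q_t=\hat q(t,X_t)$, $\dd t\otimes P$-a.e., for a Borel kernel $\hat q$. It is \emph{strict Markovian} if moreover $\hat q=\delta_{\hat u(t,x)}$ for a Borel function $\hat u$.
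\end{definition}

\begin{theorem}\label{thm:existence}
Assume (S), (A) and (V). Then the game has a relaxed MFG solution.
\end{theorem}

\begin{theorem}\label{thm:markov}
Assume (S), (A) and (V). Then the game has a relaxed Markovian MFG solution. If (C) holds as well, it has a strict Markovian MFG solution.
\end{theorem}

\begin{proof}
Let $P$ be given by Theorem \ref{thm:existence}, and let $\mu=\mu^P$. Define $\hat q$ by the disintegration
\[
\E^P[\delta_{X_t}(\dd x)Q_t(\dd u)]\,\dd t=\hat q(t,x)(\dd u)\,\mu_t(\dd x)\,\dd t.
\]
Take a sequence $(\phi_j)$ dense in the unit ball of $C(U)$, and put
\[
\xi_t=\Big(2^{-j}\int_U\phi_j\,\dd\big(Q_t-\hat q(t,X_t)\big)\Big)_{j\ge1}.
\]
This is a bounded $\ell^2$-valued process, and $\E^P[\xi_t\mid X_t]=0$ for almost every $t$. Average over the shifts of a uniform grid and use the continuity of translations in $L^1$. This gives partitions $(t_j)$ of $[0,T]$, of mesh at most $T/n$, such that $\E^P[\xi_{t_j}\mid X_{t_j}]=0$ at every interior node and
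\begin{equation}\label{grid}
\sum_{j\ge1}\E^P\int_{t_j}^{t_{j+1}}|\xi_t-\xi_{t_j}|\,\dd t\longrightarrow0\qquad(n\to\infty).
\end{equation}

Construct $P^n$ by drawing the pieces $(X,Q,K-K_{t_j})|_{[t_j,t_{j+1}]}$ one after another, each from its conditional law under $P$ given $X_{t_j}$. Then $P^n\in\cR(\mu)$, and every piece has the same law under $P^n$ as under $P$. Hence $P^n$ has flow $\mu$ and cost $J(\mu,P)$.

Let $\Delta_j=\int_{t_j}^{t_{j+1}}\xi_t\,\dd t$. We have $\E^{P^n}[\Delta_j\mid\mathcal F_{t_j}]=\E^P[\Delta_j\mid X_{t_j}]$, and by \eqref{grid} the sum of the norms of these variables tends to $0$ in mean. The centered increments are orthogonal and of size $O(1/n)$. Therefore $\E^{P^n}|\int_0^t\xi_s\,\dd s|\to0$ for every $t$.

By Lemma \ref{lem:compact} below, $(P^n)$ has a limit point $\hat P\in\cR(\mu)$ with the same flow and cost. All these laws have flow $\mu$, so we can pass to the limit after approximating $\int\phi_j\,\dd\hat q$ in $L^1(\mu_t(\dd x)\dd t)$ by bounded continuous functions. We find that $\int_0^t\xi_s\,\dd s=0$ under $\hat P$ for all $t$. Thus $\hat P$ is a relaxed Markovian MFG solution.

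Under (C), measurable selection \cite[Theorem A.9]{HL} gives a Borel function $\hat u(t,x)$ at which $b$ and $\sigma\sigma^\top$ equal their $\hat q(t,x)$-averages, while $f$ does not exceed its average. Replacing $Q_t$ by $\delta_{\hat u(t,X_t)}$ preserves the law of $(X,K)$ and does not increase the cost.
\end{proof}

\begin{remark}
Assumption (S) cannot be weakened. If it fails, then for constant coefficients $\cR(\mu)$ is empty for some Dirac mass $\lambda$, by Theorem \ref{app:srbm}. Unlike \cite{LJM}, we assume continuity in time, and we need no Lipschitz dependence on the measure.
\end{remark}

\begin{proposition}\label{prop:example}
There is a game in $\R^3_+$ that satisfies (S), (A) and (C), with $\sigma=0$, and has no relaxed MFG solution.
\end{proposition}

\begin{proof}
Let $T=2$, $U=[0,1]$, $\lambda=\delta_{(1,1,0)}$, $f=h=0$, and
\[
R=\begin{pmatrix}1&2&0\\2&1&0\\0&0&1\end{pmatrix},\qquad
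b=\Big(-1+(1-t)^+\!\int y_3\,\nu(\dd y),\ -1,\ u\Big),\qquad g=x_3(1-2x_2).
\]
Under any rule, $X^3_t=\int_0^t\int_U u\,Q_s(\dd u)\dd s$. Suppose that $P$ is a solution. The function $e_t=\E^PX^3_t$ is nonnegative, continuous and non-decreasing.

Suppose that $e_1>0$. Under any rule in $\cR(\mu^P)$, until $X^1$ vanishes we have $K^1=0$ and $K^2_t=(t-1)^+$. Hence $X^1_t=|1-t|+\int_0^t(1-s)^+e_s\,\dd s$, which is positive on $[0,2]$. So $X^1$ never vanishes, $X^2_T=0$, and the cost is $\E X^3_T$. Optimality forces $X^3\equiv0$, contrary to $e_1>0$.

Suppose that $e_1=0$. Then $K^1_t=(t-1)^+$, $K^2=0$ is admissible and gives $X^2_T=1$. The supremum $\bar x$ of the attainable values of $X^2_T$ is therefore at least $1$. It does not depend on the control, and it is finite by Lemma \ref{lem:moments}. The optimal cost is $2(1-2\bar x)<0$, and attaining it requires $X^3_T=2$ almost surely. Then $X^3_t=t$ and $e_1=1$, a contradiction.
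\end{proof}

\section{Proof of Theorem \ref{thm:comparison}}\label{sec:comparison}

We show that the difference of a supersolution and a subsolution is a supersolution of an extremal problem, including at edges and corners. This is Proposition \ref{prop:local}. It is proved by induction on the number of faces through a point.

\subsection{Reduction to a local statement}

Fix $0\le k\le d$. We write $x=(x',x'')\in\R_+^k\times\R^{d-k}$, $z=(t,x)$ and $y=(t,x'')$, and we put
\[
\cH=(-\infty,0]\times O_k,\qquad \Gamma=\{z\in\cH:x'=0\}.
\]
We call $\Gamma$ the \emph{edge}. Definition \ref{def:visc} applies on relatively open sets $\cO\subset\cH$, with $I(x)=\{i\le k:x_i=0\}$. In this local setting the data are uniformly continuous, $b$ and $\sigma$ are Lipschitz in $x$, and
\[
\beta\,\Id\le\sigma\sigma^\top\le\Lambda\,\Id,\qquad|b|\le\ell,\qquad|f|\le L,\qquad|h_i|\le L,
\]
all uniformly in $(u,u')$. Let $\cM(X)=\min\{\frac12\tr(aX):\beta\,\Id\le a\le\Lambda\,\Id\}$. Then
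\begin{align}
F(z,p,X)-F(z,\tilde p,\tilde X)&\ge\cM(X-\tilde X)-\ell|p-\tilde p|,\label{elliptic}\\
|F(z,\theta p,\theta X)-\theta F(z,p,X)|&\le|\theta-1|L\qquad(\theta\ge0).\label{homog}
\end{align}

A $C^2$ function $\varphi$ is a \emph{barrier at $z$} if, at that point,
\[
\partial_t\varphi<\cM(\nabla^2\varphi)-\ell|\nabla\varphi|\qquad\text{and}\qquad R_i\cdot\nabla\varphi>0\ \text{ for all }i\in I(x).
\]
This condition is open in $z$. Sums and positive multiples of barriers are barriers.

Let $\sS_\ell(\cO)$ be the class of lower semicontinuous functions $Z:\cO\to(-\infty,\infty]$ such that $Z-\varphi$ never has a finite local minimum at a point where $\varphi$ is a barrier. These are the supersolutions for the operator $\cM(X)-\ell|p|$ with $h=0$. For a set that is not open, the notation refers to a neighbourhood of it in $\cH$. The class is stable under adding constants, multiplying by positive constants and subtracting barriers. If $Z\in\sS_\ell$, then $Z(r^2t,rx)\in\sS_{\ell r}$.

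\begin{remark}\label{rem:past}
Subsolutions and supersolutions remain so when restricted to $\{t\le t_0\}$. Indeed, let $w-\varphi$ have a strict local minimum relative to this set at $(t_0,x_0)$. Then $w-\varphi+n((t-t_0)^+)^3$ has local minima converging to $(t_0,x_0)$, and the added term only lowers the time derivative of the test function. The argument for subsolutions is symmetric.
\end{remark}

\begin{proposition}\label{prop:local}
Let $v$ be a locally bounded subsolution and $w$ a locally bounded supersolution on $\cO$. Then $w-v\in\sS_\ell(\cO)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:comparison}, given Proposition \ref{prop:local}]
Let $\varphi=-\varepsilon e^{At}\Theta^q$, where $\varepsilon>0$ and $q\ge2$ exceeds the growth exponents of $v$ and $w$. If $w-v-\varphi$ takes a negative value, it attains its minimum at a point $(t,x)$ with $t>0$. After relabelling the coordinates, translating and using Remark \ref{rem:past}, we are in the local setting with $k=|I(x)|$, $\Lambda=C\jx^2$ and $\ell=C\jx$.

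By Lemma \ref{lem:test}(ii), at that point $R_i\cdot\nabla\varphi>0$ for $i\in I(x)$, and $\cM(\nabla^2\varphi)-\ell|\nabla\varphi|\ge C'\varphi$. Here $C'$ does not depend on $x$, $A$ or $\varepsilon$. For $A>C'$ the function $\varphi$ is thus a barrier there, which contradicts Proposition \ref{prop:local}. Hence $w-v\ge\varphi$, and we let $\varepsilon\to0$.
\end{proof}

The case of at most one face is classical \cite{CIL}. We include a proof of the form that we need.

\begin{lemma}\label{lem:base}
Proposition \ref{prop:local} holds for $k=0$ and $k=1$.
\end{lemma}

\begin{proof}
Otherwise, after a translation and a restriction to the past, $w-v-\varphi$ has a local minimum at $0$, where $\varphi$ is a barrier. Subtracting $t^2+|x|^4$ from $\varphi$ makes the minimum strict. If $k=0$, put $A=\Id$ and $q=0$. If $k=1$, then $R_{11}>0$, and we choose $A$ and $q\in\R^d$ with
\[
A=\frac{e_1e_1^\top}{R_{11}}+\Id-\frac{R_1R_1^\top}{|R_1|^2},\qquad R_1\cdot q=h_1(0)-\tfrac12R_1\cdot\nabla\varphi(0).
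\]
The matrix $A$ is positive definite, and $AR_1=e_1$. Over a small compact neighbourhood of $(0,0)$, maximize
\[
v(z)+\varphi(z)-w(\tilde z)+q\cdot(x-\tilde x)-\frac n2(x-\tilde x)\cdot A(x-\tilde x)-\frac{(t-\tilde t)^2}{2\eta_n},
\]
where $\eta_n\to0$. The maximizers $z,\tilde z$ tend to $0$, with $n|x-\tilde x|^2\to0$ and $|t-\tilde t|^2\le C\eta_n$. Let $\omega$ be a modulus of continuity of the data. We choose $\eta_n$ so small that $n\,\omega(|t-\tilde t|)^2\to0$.

Put $p=nA(x-\tilde x)-q$. The spatial gradients that test $v$ and $w$ are $p-\nabla\varphi(z)$ and $p$. If $k=1$ and $x_1=0$, then
\[
R_1\cdot(p-\nabla\varphi(z))+h_1(z)\le-\tfrac12R_1\cdot\nabla\varphi(0)+o(1)<0.
\]
If $k=1$ and $\tilde x_1=0$, then $R_1\cdot p+h_1(\tilde z)\ge\frac12R_1\cdot\nabla\varphi(0)+o(1)>0$. So the boundary alternatives fail for large $n$.

Apply the theorem on sums \cite[Theorem 3.2]{CIL} in the variables $(t,x)$, and keep the spatial blocks of the matrices. This gives $X,\tilde X$ with $\xi\cdot X\xi-\tilde\xi\cdot\tilde X\tilde\xi\le Cn|\xi-\tilde\xi|^2$ for all $\xi,\tilde\xi$, such that
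\[
\frac{t-\tilde t}{\eta_n}-\partial_t\varphi\le F(z,p-\nabla\varphi,X-\nabla^2\varphi),\qquad\frac{t-\tilde t}{\eta_n}\ge F(\tilde z,p,\tilde X).
\]
With $\varepsilon_n=|x-\tilde x|+\omega(|t-\tilde t|)$, we get from \eqref{elliptic}
\[
\cM(\nabla^2\varphi)-\ell|\nabla\varphi|-\partial_t\varphi\le F(z,p,X)-F(\tilde z,p,\tilde X)\le Cn\varepsilon_n^2+C|p|\varepsilon_n+o(1)\longrightarrow0.
\]
This is impossible, since $\varphi$ is a barrier at $0$.
\end{proof}

\subsection{Three estimates for the extremal class}

From now on $k\ge2$. Unless indicated otherwise, constants depend only on $d,R,\beta,\Lambda$. For $z_0\in\cH$ put
\[
D_r(z_0)=\{z\in\cH:t_0-r^2\le t\le t_0,\ |x-x_0|\le r\},\qquad D_r^-(z_0)=D_r(z_0)\cap\{t\le t_0-r^2/2\}.
\]
We omit $z_0$ when it is $0$. In this subsection we assume that $\ell r\le1$, which is no restriction when $\ell=0$.

\begin{lemma}\label{lem:growth}
For each $\delta\in(0,1]$ there is $c_\delta>0$ with the following property. Suppose that $Z\ge0$ on $D_r(z_0)$ and $|\{Z\ge1\}\cap D_r^-(z_0)|\ge\delta r^{d+2}$.
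\begin{itemize}
\item[(i)] If $Z\in\sS_\ell(D_r(z_0))$, then $Z\ge c_\delta$ on $D_{r/2}(z_0)$.
\item[(ii)] If $Z\in\sS_\ell(D_r(z_0)\setminus\Gamma)$, then $Z\ge c_\delta$ on $D_{r/2}(z_0)\cap\{|x'|\ge\delta r\}$.
\end{itemize}
\end{lemma}

\begin{proof}
By scaling and Remark \ref{rem:past}, we may take $r=\ell=1$ and $t_0=0$. Extend $Z$ by $+\infty$ for $t>0$. For every $\tau>0$, Theorem \ref{app:ks} gives $c_1=c_1(\delta,\tau)>0$ such that
\begin{equation}\label{interior}
Z\ge c_1\quad\text{on }D_{2/3}(z_0)\cap\Big\{\min_{i\le k}x_i\ge\tau\Big\}.
\end{equation}
Let $\bar z$ be a point at which the bound is claimed, and let $\rho=\delta/10$. The set $\mathcal N=\{z\in\cH:|z-\bar z|\le\rho\}$ lies in $D_{2/3}(z_0)$. In case (ii) it avoids $\Gamma$. With $G$ from Lemma \ref{lem:test} and $A=1+\max_i|R_i|$, put
\[
\varphi(z)=\frac{\rho^2}2-|z-\bar z|^2+A\varepsilon G(x/\varepsilon)+\tau^{3/2}\sum_{i\le k}e^{-x_i/\tau}.
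\]
We choose first $\varepsilon$ and then $\tau$ small, so that the last two terms together are at most $\rho^2/4$ in absolute value. On the face $\{x_i=0\}$ we have $R_i\cdot\nabla\varphi\ge A-(2\rho+\sqrt{k\tau})|R_i|>0$. Where $\min_{i\le k}x_i\le\tau$, we have $\cM(\nabla^2\varphi)\ge c\tau^{-1/2}-C/\varepsilon$, while the first derivatives of $\varphi$ are bounded. So, for small $\tau$, $\varphi$ is a barrier on this part of $\mathcal N$.

Now $\varphi\le1$ on $\mathcal N$, and $\varphi\le0$ where $|z-\bar z|=\rho$. By \eqref{interior}, a negative minimum of $Z-c_1\varphi$ on $\mathcal N$ would be a local minimum at a point where $\varphi$ is a barrier. Hence $Z(\bar z)\ge c_1\varphi(\bar z)\ge c_1\rho^2/4$.
\end{proof}

The next lemma is a H\"older estimate for a pair of functions. Epi-convergence and the lower limit $\lowlim$ are recalled in the Appendix.

\begin{lemma}\label{lem:holder}
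\begin{itemize}
\item[(i)] There are $\gamma\in(0,1)$ and $C$ with the following property. If $Y,Z\in\sS_\ell(D_r(z_0))$ satisfy $Y+Z\ge0$ and $Y,Z\ge-M$ on $D_r(z_0)$, where $M\ge0$, then
\[
Y(z)+Z(\tilde z)\ge-CM(\rho/r)^\gamma\qquad\text{for }\rho\le r\text{ and }z,\tilde z\in D_\rho(z_0).
\]
\item[(ii)] Let $Y_n,Z_n\in\sS_\ell(\cO)$ be locally uniformly bounded below and epi-converge to $Y$ and $Z$. If $\lowlim(Y_n+Z_n)\ge0$, then $Y+Z\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\omega(\rho)=-\min Y-\min Z$, with minima over $D_\rho(z_0)$. This is non-decreasing in $\rho$, and $\omega(r)\le2M$. Suppose that $\omega(\rho)>0$. The nonnegative functions $Y-\min Y$ and $Z-\min Z$ have sum at least $\omega(\rho)$. One of them is therefore at least $\omega(\rho)/2$ on half of $D^-_\rho(z_0)$. By Lemma \ref{lem:growth}(i), $\omega(\rho/2)\le(1-c)\omega(\rho)$. Iteration gives the claim.

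(ii) Fix $z$, and take $z_n,\tilde z_n\to z$ with $Y_n(z_n)\to Y(z)$ and $Z_n(\tilde z_n)\to Z(z)$. On a compact neighbourhood of $z$ we have $Y_n+Z_n\ge-\varepsilon_n$, with $\varepsilon_n\to0$. Apply (i) to $Y_n+\varepsilon_n$ and $Z_n$, on a cylinder of fixed radius based at the later of the points $z_n,\tilde z_n$, and let $n\to\infty$.
\end{proof}

The third estimate is a Hopf lemma at the edge. It matters that its exponent is less than $1$. Fix a multiple $p_*$ of $p_{\{1,\dots,k\}}$ such that $R_i\cdot p_*\ge1+|R_i|$ for all $i\le k$.

\begin{lemma}\label{lem:hopf}
There is $\alpha\in(0,1)$, and for each $\delta\in(0,1]$ a constant $\kappa_\delta>0$, with the following property. Let $Z$ be lower semicontinuous on $D_r$ and belong to $\sS_\ell(D_r\setminus\Gamma)$. Suppose that
\[
Z\ge-\kappa_\delta\ \text{ on }D_r,\qquad Z\ge0\ \text{ on }D_r\cap\Gamma,\qquad|\{Z\ge1\}\cap D_r^-|\ge\delta r^{d+2}.
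\]
Then $Z\ge\kappa_\delta(|x'|/r)^\alpha$ on $D_{r/4}$.
\end{lemma}

\begin{proof}
Take $r=\ell=1$, and let $\chi(x)=p_*\cdot x+|x'|$. Off the edge we have $|x'|\le\chi\le C|x'|$, $|\nabla\chi|\le C$, and $R_i\cdot\nabla\chi\ge1$ for $i\le k$. Moreover $\nabla^2\chi$ is nonnegative, with trace $(k-1)/|x'|$. Hence
\[
\cM(\nabla^2\chi^\alpha)\ge\frac\alpha2\,\chi^{\alpha-2}\big(\beta(k-1)-(1-\alpha)\Lambda|\nabla\chi|^2\big)\ge c|x'|^{\alpha-2}
\]
once $\alpha<1$ is fixed close enough to $1$. Here we used $k\ge2$.

Let $\bar z=(\bar t,\bar x',\bar x'')\in D_{1/4}$ and $\bar y=(\bar t,\bar x'')$. For $\rho\le1/8$ put
\[
\varphi=\chi^\alpha-|y-\bar y|^2\qquad\text{on}\qquad \mathcal N=\{z\in\cH:|x'|\le\rho,\ |y-\bar y|\le1/8\}\subset D_{1/2}.
\]
Fix $\rho$ so small that $\varphi$ is a barrier on $\mathcal N\setminus\Gamma$ and $\chi^\alpha\le1/128$ on $\mathcal N$.

Apply Lemma \ref{lem:growth}(ii) to $Z+\kappa_\delta$, with parameter $\min(\delta,\rho)$. This gives $c_1>0$, independent of $\kappa_\delta$, such that $Z\ge2c_1-\kappa_\delta$ on $D_{1/2}\cap\{|x'|\ge\rho\}$. Choose $\kappa_\delta=c_1/128$. The claim follows if $|\bar x'|\ge\rho$.

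Otherwise, compare $Z$ with $c_1\varphi$ on $\mathcal N$. Where $|x'|=\rho$, we have $Z\ge c_1\ge c_1\varphi$. On $\Gamma$, we have $Z\ge0\ge c_1\varphi$. Where $|y-\bar y|=1/8$, we have $Z\ge-c_1/128\ge c_1\varphi$. A negative minimum of $Z-c_1\varphi$ elsewhere is excluded, since $\varphi$ is a barrier. Thus $Z(\bar z)\ge c_1|\bar x'|^\alpha$.
\end{proof}

\subsection{Blow-up at a point of the edge}

The next lemma is the main step of the proof.

\begin{lemma}\label{lem:blowup}
Let $\psi,V,W$ be bounded lower semicontinuous functions on a neighbourhood $\cO$ of $0$ in $\cH$, all vanishing at $0$. Assume that
\begin{itemize}
\item[(a)] $V,W\in\sS_\ell(\cO)$;
\item[(b)] $\psi>0$ on $\cO\setminus\{0\}$, and $\psi+\theta W\in\sS_\ell(\cO\setminus\Gamma)$ for every $\theta\ge0$;
\item[(c)] $\sup_{D_r}|V+W-\psi|=O(r)$ as $r\to0$.
\end{itemize}
Then there are $r_n\to0$ and $M_n>0$, with $r_n/M_n\to0$, such that
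\[
V_n(t,x)=V(r_n^2t,r_nx)/M_n,\qquad W_n(t,x)=W(r_n^2t,r_nx)/M_n
\]
epi-converge on $\cH$ to functions $V_\infty,W_\infty$ satisfying
\begin{equation}\label{limits}
V_\infty(0)=W_\infty(0)=0,\qquad V_\infty+W_\infty\ge0,\qquad V_\infty,W_\infty\ge-Cs^\alpha\ \text{ on }D_s\quad(s\ge1).
\end{equation}
Moreover, at least one of $V_\infty,W_\infty$ is not a function of $x'$ alone.
\end{lemma}

\begin{proof}
\textbf{Step 1: Choice of the scales.} For small $r$ let
\[
A_r=D_r^-\cap\{|x'|\ge r/2\},\qquad m(r)=\min_{A_r}\psi>0,\qquad M(r)=-\min_{D_r}\min(V,W)\ge0.
\]
Lemma \ref{lem:hopf}, applied to $\psi/m(r)$, gives
\begin{equation}\label{mgrowth}
m(\rho)\ge c(\rho/r)^\alpha m(r)\qquad\text{for }\rho\le r/4.
\end{equation}
In particular $r/m(r)\to0$. By (c), for small $r$ we have $V+W\ge m(r)/2$ on $A_r$. So one of $V,W$ is at least $m(r)/4$ on half of $A_r$. Add $M(r)$ to that function, apply Lemma \ref{lem:growth}(i), and evaluate at $0$. We get $M(r)\ge c\,m(r)$.

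The ratio $m/M$ is thus positive and bounded along the radii $4^{-j}$, for large $j$. Among these radii we can choose $r_n\to0$ so that, for every fixed $s\in\{4,16,64,\dots\}$ and all large $n$,
\[
\frac mM(sr_n)\ge\frac12\,\frac mM(r_n).
\]
Indeed, if the lower limit of the ratio is $0$, take the radii at which it reaches a new minimum. Otherwise take radii along which it converges to its lower limit. Together with \eqref{mgrowth}, this gives
\begin{equation}\label{ratio}
\frac{M(sr_n)}{M(r_n)}\le2\,\frac{m(sr_n)}{m(r_n)}\le Cs^\alpha.
\end{equation}

\textbf{Step 2: The limits.} Put $M_n=M(r_n)$ and $\Psi_n(t,x)=\psi(r_n^2t,r_nx)/m(r_n)$. Then $r_n/M_n\to0$. Pass to a subsequence along which $V_n,W_n,\Psi_n$ epi-converge to $V_\infty,W_\infty,\Psi$.

The lower bounds in \eqref{limits} follow from \eqref{ratio}, and $V_\infty,W_\infty\in\sS_0(\cH)$ by Lemma \ref{app:stab}. By (c) and Lemma \ref{lem:holder}(ii), $V_\infty+W_\infty\ge0$. Both functions are at most $0$ at the origin, so both vanish there. This proves \eqref{limits}. Define
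\[
N(s)=-\min_{D_s}\min(V_\infty,W_\infty).
\]
The normalizations give
\begin{equation}\label{normal}
1\le N(s)\le Cs^\alpha\quad(s\ge1),\qquad\min_{A_1}\Psi\le1.
\end{equation}
Epi-convergence also gives $\liminf_nM(sr_n)/M_n\ge N(s/4)$. So, by \eqref{ratio},
\begin{equation}\label{psilower}
\Psi\ge\tfrac12N(s/4)\quad\text{in the interior of }A_s,\qquad s\in\{4,16,\dots\}.
\end{equation}
For $\theta\ge0$ let $Z_\theta=\lowlim(\Psi_n+\theta W_n)$. By (b) and Lemma \ref{app:stab}, $Z_\theta\in\sS_0(\cH\setminus\Gamma)$. Moreover
\begin{equation}\label{super}
Z_0=\Psi\ge0,\qquad Z_{\theta+\theta'}\ge Z_\theta+\theta'W_\infty\quad(\theta,\theta'\ge0).
\end{equation}

Assume from now on, for a contradiction, that $V_\infty$ and $W_\infty$ depend only on $x'$. Then $W_\infty=0$ on $\Gamma$, and hence $Z_\theta\ge0$ on $\Gamma$ for every $\theta$.

\textbf{Step 3: The function $W_\infty$ changes sign.} Call $s\in\{16,64,\dots\}$ \emph{good} if $N(s)\le16N(s/16)$. Since $\alpha<1$, \eqref{normal} shows that there are arbitrarily large good $s$. We claim that there are $c_*,\delta>0$ such that, for every good $s$,
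\begin{equation}\label{signs}
\min_{D_{s/4}}W_\infty<0,\qquad\big|\{W_\infty\ge c_*N(s)\}\cap D_s^-\big|\ge\delta s^{d+2}.
\end{equation}

We use the following observation. Suppose that one of $V_\infty,W_\infty$ is at most $-c_0N(s)$ at some $\bar x'$ with $|\bar x'|\le s/4$. Apply Lemma \ref{lem:holder}(i) on $D_{s/2}((0,\bar x',0))\subset D_s$. Since both functions depend only on $x'$, the other function is at least $c_0N(s)/2$ on the whole tube $\{z\in\cH:|x'-\bar x'|\le c_1s\}$. Here $c_1>0$ depends on $c_0$ but not on $s$.

As $s$ is good, one of the two functions is at most $-N(s)/16$ somewhere in $D_{s/16}$. By the observation, the other one, say $Y$, is at least $N(s)/32$ on a fixed fraction of $D_{s/4}^-$. Apply Lemma \ref{lem:growth}(i) to $Y-\min_{D_{s/4}}Y$. Since $Y(0)=0$, we get $\min_{D_{s/4}}Y\le-cN(s)$. Thus both $V_\infty$ and $W_\infty$ take a value at most $-cN(s)$ in $D_{s/4}$. A second use of the observation, for $V_\infty$, completes the proof of \eqref{signs}.

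\textbf{Step 4: Increasing $\theta$.} Let $s$ be good and $0<\theta_0\le1/64$. By \eqref{psilower} and \eqref{super},
\[
Z_{\theta_0}\ge-\theta_0N(s)\ \text{ on }D_s,\qquad Z_{\theta_0}\ge N(s)/64\ \text{ in the interior of }A_s.
\]
If $\theta_0$ is small, independently of $s$, Lemma \ref{lem:hopf} gives $Z_{\theta_0}\ge0$ on $D_{s/4}$. Since $s$ can be arbitrarily large, $Z_{\theta_0}\ge0$ on $\cH$.

Next suppose that $Z_\theta\ge0$ on $\cH$ for some $\theta>0$. Let $\eta=c_*\kappa_\delta$, with $c_*$ and $\delta$ from \eqref{signs}. For good $s$, \eqref{super} gives
\begin{align*}
Z_{(1+\eta)\theta}&\ge Z_\theta+\eta\theta W_\infty\ge-\kappa_\delta\,c_*\theta N(s)&&\text{on }D_s,\\
Z_{(1+\eta)\theta}&\ge(1+\eta)\theta W_\infty\ge c_*\theta N(s)&&\text{on }\{W_\infty\ge c_*N(s)\}.
\end{align*}
So Lemma \ref{lem:hopf} applies to $Z_{(1+\eta)\theta}/(c_*\theta N(s))$. It shows that $Z_{(1+\eta)\theta}\ge0$ on $D_{s/4}$, and hence on $\cH$. By induction, $Z_\theta\ge0$ on $\cH$ for all $\theta=(1+\eta)^j\theta_0$, $j\ge0$.

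\textbf{Step 5: The contradiction.} For these $\theta$, Lemma \ref{lem:holder}(ii) applied to $\Psi_n/\theta$ and $W_n$ gives $\Psi/\theta+W_\infty\ge0$ off the edge. By \eqref{signs}, there is $\bar x'$ with $W_\infty(\bar x')<0$, and necessarily $\bar x'\ne0$. Take $s\ge\max(4,2|\bar x'|)$ and $\bar z=(-3s^2/4,\bar x',0)$.

By Lemma \ref{l em:holder}(i), we have $\Psi/\theta\ge|W_\infty(\bar x')|/2$ on a cylinder $D_\rho(\bar z)\subset D_s^-\setminus\Gamma$. Its radius does not depend on $\theta$, because the lower bounds on $\Psi/\theta$ and $W_\infty$ do not. Letting $\theta\to\infty$, we find that $\Psi=+\infty$ on this cylinder. Lemma \ref{lem:hopf}, applied to $\varepsilon\Psi$ for every $\varepsilon>0$, then gives $\Psi=+\infty$ on $D_{s/4}\setminus\Gamma$. This set contains $A_1$, which contradicts \eqref{normal}.
\end{proof}

\subsection{The induction}

\begin{proof}[Proof of Proposition \ref{prop:local}]
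By Lemma \ref{lem:base}, we may assume that $k\ge2$ and that the proposition holds, for all data, with fewer than $k$ faces. A point outside $\Gamma$ lies on fewer than $k$ faces. By localization and Remark \ref{rem:past}, the conclusion therefore holds on $\cO\setminus\Gamma$. It remains to exclude a \emph{contact}, by which we mean a local minimum of $w-v-\varphi$ at a point of $\Gamma$ where $\varphi$ is a barrier.

\textbf{Step 1: Every contact leads to Lemma \ref{lem:blowup}.} Translate the contact to $0$ and restrict to the past. Add constants so that $v(0)=w(0)=\varphi(0)=0$, and subtract $t^2+|x|^4$ from $\varphi$. After shrinking $\cO$, the function $\varphi$ is a barrier on $\cO$, and $\psi=w-v-\varphi$ is positive on $\cO\setminus\{0\}$. Put
\[
\zeta(t,x)=L(1+\ell|p_*|)\,t-L\,p_*\cdot x,\qquad V=\zeta-v,\qquad W=\zeta+w.
\]
Then $\partial_t\zeta=L+\ell|\nabla\zeta|$, and $R_i\cdot\nabla\zeta\le-L$ for $i\le k$. Condition (a) follows from Definition \ref{def:visc}, \eqref{elliptic} and $|F(z,0,0)|\le L$. Condition (c) holds because $V+W-\psi=2\zeta+\varphi$.

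For (b), we check that $w+\theta W=(1+\theta)w+\theta\zeta$ is a supersolution of \eqref{pde}. If $\phi$ touches it from below, then $(\phi-\theta\zeta)/(1+\theta)$ touches $w$ from below. By \eqref{elliptic} and \eqref{homog}, the first alternative for $w$ gives
\[
\partial_t\phi-\theta\,\partial_t\zeta\ge F(z,\nabla\phi,\nabla^2\phi)-\theta(L+\ell|\nabla\zeta|),
\]
that is, $\partial_t\phi\ge F(z,\nabla\phi,\nabla^2\phi)$. The second alternative gives $R_i\cdot\nabla\phi+h_i\le\theta(R_i\cdot\nabla\zeta-h_i)\le0$. By the induction hypothesis, $w+\theta W-v\in\sS_\ell(\cO\setminus\Gamma)$. Subtracting the barrier $\varphi$ gives (b).

\textbf{Step 2: Frozen problems.} Call the problem \emph{frozen} if $b=f=h=0$ and $\sigma$ does not depend on $(t,x)$. Suppose that a frozen problem has a contact at $0$. We may assume that the minimum is strict, and that $\varphi$ is a barrier, on $\mathcal N=\{z\in\cH:|x'|\le r,\ |y|\le r\}$. Regularize in $y=(t,x'')$ only:
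\[
v^\varepsilon(x',y)=\max_{\tilde y}\Big\{v(x',\tilde y)-\frac{|y-\tilde y|^2}\varepsilon\Big\},\qquad
w_\varepsilon(x',y)=\min_{\tilde y}\Big\{w(x',\tilde y)+\frac{|y-\tilde y|^2}\varepsilon\Big\},
\]
where $(x',\tilde y)$ ranges over $\mathcal N$. These functions are Lipschitz in $y$, uniformly in $x'$, and the optimizers satisfy $|y-\tilde y|=O(\sqrt\varepsilon)$. The problem is invariant under translations in $y$. Together with Remark \ref{rem:past}, this shows that for small $\varepsilon$ they are a subsolution and a supersolution on $\{|x'|<r,\ |y|<r/2\}$.

As $\varepsilon\downarrow0$, $w_\varepsilon-v^\varepsilon$ increases to $w-v$. So the minimizers of $w_\varepsilon-v^\varepsilon-\varphi$ on $\mathcal N$ tend to $0$. For small $\varepsilon$ they lie on $\Gamma$, by the induction hypothesis. We thus have a contact between two functions that are Lipschitz in $y$.

Apply Step 1 and Lemma \ref{lem:blowup} to this contact. The functions $V_n,W_n$ are Lipschitz in $y$ with constant $O(r_n/M_n)$, which tends to $0$. Their limits therefore depend only on $x'$, contrary to Lemma \ref{lem:blowup}. This proves the proposition for frozen problems with $k$ faces.

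\textbf{Step 3: A Liouville theorem.} Let $H$ be a continuous solution of a frozen problem on $\cH$, with $|H|\le Cs^\alpha$ on $D_s$ for $s\ge1$. We claim that $H$ depends only on $x'$.

Consider shifts $e=(-\tau,0,\xi)$ with $\tau\ge0$ and $\xi\in\R^{d-k}$. Put $\|e\|=\max(\sqrt\tau,|\xi|)$ and $\Delta_eH=H(\cdot+e)-H$. By Step 2, both $\Delta_eH$ and $-\Delta_eH$ belong to $\sS_0(\cH)$. We show that for every $\nu\in[0,1)$,
\begin{equation}\label{boot}
\sup_{D_s}|\Delta_eH|\le C_\nu\, s^\alpha(\|e\|/s)^\nu\qquad\text{whenever }s\ge1\text{ and }0<\|e\|\le s.
\end{equation}
This is clear for $\nu=0$. Suppose that it holds for $\nu$, and let $\nu<\nu'\le\nu+\gamma$ with $\nu'<1$. Apply Lemma \ref{lem:holder}(i) to the pair $\pm\Delta_eH$ on $D_s(z)\subset D_{2s}$, for $z\in D_s$. This gives
\[
\sup_{D_s}|\Delta_e\Delta_eH|\le Cs^\alpha(\|e\|/s)^{\nu'}.
\]
Let $J$ be the largest integer with $\|2^Je\|\le s$. Since $\|2^je\|\le2^j\|e\|$, we have $2^{-J}\le2\|e\|/s$. The identity $\Delta_{2e}=2\Delta_e+\Delta_e\Delta_e$ yields
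\[
\Delta_eH=2^{-J}\Delta_{2^Je}H-\sum_{0\le j<J}2^{-j-1}\Delta_{2^je}\Delta_{2^je}H.
\]
As $\sum_j2^{-j(1-\nu')}<\infty$, we obtain \eqref{boot} for $\nu'$. Finally, take $\nu>\alpha$ in \eqref{boot} and let $s\to\infty$. This gives $\Delta_eH=0$, as claimed.

\textbf{Step 4: General coefficients.} Suppose that there is a contact, and apply Step 1 and Lemma \ref{lem:blowup}. The functions $v(r_n^2t,r_nx)/M_n$ and $w(r_n^2t,r_nx)/M_n$ are a subsolution and a supersolution for the data
\[
\sigma,\qquad r_nb,\qquad r_n^2f/M_n,\qquad r_nh/M_n,
\]
evaluated at $(r_n^2t,r_nx)$. Since $r_n/M_n\to0$, these data converge to those of the frozen problem with volatility $\sigma(0,0,\cdot,\cdot)$. The rescalings of $\zeta$ tend to $0$. By Lemma \ref{app:stab}, $-V_\infty$ is a subsolution and $W_\infty$ a supersolution of this frozen problem on $\cH$. They may take infinite values, so we truncate them.

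Constants solve the frozen problem. This is clear at interior points. If $\phi$ has a local minimum at a boundary point, and $I=I(x)$, then $\nabla\phi$ is nonnegative and supported in $I$. With $\xi$ as in (S), we get $\sum_{i\in I}\xi_i\,R_i\cdot\nabla\phi\ge0$, so the boundary alternative holds. The case of a local maximum is symmetric.

Thus, for every constant $A$, $\max(-V_\infty,-A)$ is a locally bounded subsolution and $\min(W_\infty,A)$ is a locally bounded supersolution. Apply Step 2 to them and let $A\to\infty$ in Lemma \ref{app:stab}. We obtain
\[
Z:=V_\infty+W_\infty\in\sS_0(\cH),\qquad Z\ge0,\qquad Z(0)=0.
\]
If $Z(z_0)=0$, then Lemma \ref{lem:growth}(i) shows that $Z=0$ almost everywhere on each $D_r^-(z_0)$. By lower semicontinuity, $Z=0$ everywhere on these sets. Given $z=(t,x)\in\cH$ with $t<0$, take an integer $n\ge1$ with $n\ge|x|^2/|t|$, and let $r^2=|t|/n$. Then $(j+1)z/n\in D_r^-(jz/n)$ for $0\le j<n$, so $Z(z)=0$. By lower semicontinuity again, $Z=0$ on $\cH$.

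It follows that $H=W_\infty=-V_\infty$ is finite and continuous, and solves the frozen problem. By \eqref{limits}, it satisfies the growth bound of Step 3. So $V_\infty$ and $W_\infty$ depend only on $x'$, contrary to Lemma \ref{lem:blowup}. This completes the induction.
\end{proof}

\section{Proof of Theorem \ref{thm:existence}}\label{sec:existence}

We apply the Kakutani--Fan--Glicksberg theorem to $P\mapsto\cR^*(\mu^P)$. Lemmas \ref{lem:moments} and \ref{lem:compact} give compactness. Proposition \ref{prop:value} gives the continuity of the optimal cost. It replaces the lower hemicontinuity of $\cR$ used in \cite{Lac,LJM}.

Let $\cR(t,x;\mu)$ be the set of rules started from $x$ at time $t$. For these rules $X=x$ and $K=0$ on $[0,t]$, and the integrals in the dynamics and in the cost start at $t$.

\begin{lemma}\label{lem:moments}
Assume (S) and (A). Let $q\ge2$ and $P\in\cR(t,x;\mu)$. Then
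\[
\E^P\sup_s|X_s|^q\le C\jx^q,\qquad\E^P\big[|X_{s'}-X_s|^q+|K_{s'}-K_s|^q\big]\le C\jx^q|s'-s|^{q/2},
\]
where $C$ depends only on $q$, the data and a bound for $\sup_s|\mu_s|_2$. Moreover, with $C_0$ independent of $\mu$,
\begin{equation}\label{second}
\E^P|X_s|^2\le C_0\Big(\jx^2+\int_0^s|\mu_r|_2^2\,\dd r\Big).
\end{equation}
\end{lemma}

\begin{proof}
In It\^o's formula for $\Theta(X)^q$, the boundary terms are nonpositive. The drift is at most $C(\Theta(X_r)^q+|\mu_r|_2^q)$. After localization, the Gronwall and Burkholder--Davis--Gundy inequalities give the first bound and \eqref{second}.

For $t\le s<s'$ and $\varepsilon>0$, It\^o's formula for $\varepsilon G(X/\varepsilon)$, with $k=d$, gives
\[
\sum_i(K^i_{s'}-K^i_s)\le C\varepsilon+C\int_s^{s'}\Big(\langle X_r\rangle+\frac{\langle X_r\rangle^2}\varepsilon\Big)\dd r+\Big|\int_s^{s'}\nabla G(X_r/\varepsilon)\cdot\dd Y_r\Big|.
\]
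Taking $\varepsilon=\jx\sqrt{s'-s}$ yields the bound on the increments of $K$. The bound on those of $X$ follows from the state equation.
\end{proof}

From now on we assume (S), (A) and (V).

\begin{lemma}\label{lem:compact}
\begin{itemize}
\item[(i)] For each constant $A$, the union of the sets $\cR(\mu)$ over all flows with $\sup_t|\mu_t|_2\le A$ is relatively compact in $\cP_2(\Omega)$.
\item[(ii)] If $\mu^n\to\mu$ and $P^n\in\cR(\mu^n)$, then a subsequence converges in $\cP_2(\Omega)$ to some $P\in\cR(\mu)$, and the costs converge along it. The same holds for $P^n\in\cR(t_n,x_n;\mu^n)$ when $(t_n,x_n)\to(t,x)$, with $P\in\cR(t,x;\mu)$.
\item[(iii)] For every $u\in U$, the set $\cR(t,x;\mu)$ contains a rule with $Q\equiv\delta_u$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $X_0$, and use Lemma \ref{lem:moments} with $q=2$ and $q=4$. Kolmogorov's criterion gives tightness. Since $\lambda\in\cP_2(\R^d_+)$, the same bounds give the uniform integrability of $\sup_s|X_s|^2+|K_T|^2$. This proves (i) and the relative compactness in (ii).

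The map $(\phi,k)\mapsto\int_0^T\phi\cdot\dd k$ is continuous on $C([0,T];\R^d)\times\mathcal A^+$. Hence the total cost and the integrals $\int X^i\dd K^i$ are jointly continuous functions of the path, the flow and the starting time. So are $Y_s$ and $Y_sY_s^\top$ minus its prescribed compensator. All these functionals have at most quadratic growth in the path. The constraints, the martingale identities and the costs therefore pass to the limit, which proves (ii).

For (iii), take a grid of $[t,T]$ of mesh at most $1/n$. At each grid point, round the current values of $b$ and $\sigma\sigma^\top$, within $1/n$, to elements of a countable set, keeping the covariance positive definite. Until the next grid point, run the reflected Brownian motion of Theorem \ref{app:srbm} with these coefficients. The estimates of Lemma \ref{lem:moments} hold uniformly in $n$, by the same proof. As in (ii), any limit point is a rule with $Q\equiv\delta_u$.
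\end{proof}

Let $\cV^\mu(t,x)$ be the least cost of a rule in $\cR(t,x;\mu)$. By the two lemmas the minimum is attained, $|\cV^\mu|\le C\jx^2$, and $\cV$ is lower semicontinuous in $(t,x,\mu)$.

The sets $\cR(t,x;\mu)$ are compact, their graph is closed, and the cost is continuous on that graph. Optimal rules can therefore be selected measurably in $(t,x)$. The constraints on $K$ are pathwise, so rules are stable under conditioning and under concatenation at stopping times \cite[Section 6.1]{SV}. As in \cite{EHJ,HL}, these facts give
\begin{equation}\label{integrate}
\min_{P\in\cR(\mu)}J(\mu,P)=\int\cV^\mu(0,x)\,\lambda(\dd x)
\end{equation}
and, for every stopping time $\tau$ with values in $[t,T]$,
\begin{equation}\label{dpp}
\cV^\mu(t,x)=\min_{P\in\cR(t,x;\mu)}\E^P\Big[\int_t^\tau\!\!\int_Uf\,Q_s(\dd u)\dd s+\int_t^\tau h\cdot\dd K_s+\cV^\mu(\tau,X_\tau)\Big].
\end{equation}

\begin{proposition}\label{prop:value}
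For every flow $\mu$, the function $\cV^\mu$ is the unique continuous viscosity solution of polynomial growth of
\[
\partial_t\cV+\min_{u\in U}\Big\{\tfrac12\tr(\sigma\sigma^\top\nabla^2\cV)+b\cdot\nabla\cV+f\Big\}=0,\qquad R_i\cdot\nabla\cV+h_i=0\ \text{ on }\{x_i=0\},
\]
with $\cV(T,\cdot)=g(\cdot,\mu_T)$. Here the data are evaluated at $(t,x,\mu_t,u)$. If $\mu^n\to\mu$, then $\cV^{\mu^n}\to\cV^\mu$ locally uniformly.
\end{proposition}

\begin{proof}
After the change $t\mapsto T-t$, the equation has the form \eqref{pde} and satisfies (H). For a test function $\varphi$, write $\mathcal L^u\varphi=\partial_t\varphi+\frac12\tr(\sigma\sigma^\top\nabla^2\varphi)+b\cdot\nabla\varphi$.

\textbf{Step 1:} The upper semicontinuous envelope $(\cV^\mu)^*$ is a subsolution. Let $(\cV^\mu)^*-\varphi$ have a strict local maximum, equal to $0$, at $z_0=(t_0,x_0)$ with $t_0<T$. Suppose that both alternatives fail. Then there are $u\in U$ and a small closed ball $\mathcal N$ around $z_0$, in $[0,T)\times\R_+^d$, on which
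\[
\mathcal L^u\varphi+f<0,\qquad R_i\cdot\nabla\varphi+h_i<0\quad(i\in I(x_0)).
\]
We may assume that $\mathcal N$ meets no other face, and that $\cV^\mu\le\varphi-\eta$ on its spherical boundary for some $\eta>0$. Use \eqref{dpp} with a rule from Lemma \ref{lem:compact}(iii) and with the hitting time of that boundary. It\^o's formula gives $\cV^\mu\le\varphi-\eta$ throughout $\mathcal N$. This contradicts $(\cV^\mu)^*(z_0)=\varphi(z_0)$.

\textbf{Step 2:} The function $\cV^\mu$ is a supersolution. Let $\cV^\mu-\varphi$ have a strict local minimum, equal to $0$, at $z_0$, and suppose that both alternatives fail. On a small ball, $\mathcal L^u\varphi+f>0$ for all $u$, and $R_i\cdot\nabla\varphi+h_i>0$ for $i\in I(x_0)$. On its spherical boundary, $\cV^\mu\ge\varphi+\eta$. Now \eqref{dpp} and It\^o's formula give $\cV^\mu(z_0)\ge\varphi(z_0)+\eta$, a contradiction.

\textbf{Step 3:} Let $\mu^n\to\mu$, and let $\overline\cV=-\lowlim(-\cV^{\mu^n})$. This function has quadratic growth. By Step 1 and Lemma \ref{app:stab}, it is a subsolution of the equation associated with $\mu$. By Lemma \ref{lem:compact}(ii), $\overline\cV(T,\cdot)=g(\cdot,\mu_T)$. Theorem \ref{thm:comparison} gives $\overline\cV\le\cV^\mu$.

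Thus $\cV$ is upper semicontinuous in $(t,x,\mu)$, and therefore continuous. In particular, $\cV^\mu$ is a solution. Uniqueness follows from Theorem \ref{thm:comparison}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:existence}]
Let $A=C_0(1+|\lambda|_2^2)$, and let $\mathfrak F$ be the set of flows with $|\mu_t|_2^2\le Ae^{At}$ for all $t$. If $\mu\in\mathfrak F$ and $P\in\cR(\mu)$, then \eqref{second} gives
\[
|\mu^P_t|_2^2\le C_0\big(|\lambda|_2^2+e^{At}\big)\le Ae^{At}.
\]
Let $\mathfrak D$ be the closed convex hull of $\bigcup_{\mu\in\mathfrak F}\cR(\mu)$ in $\cP_2(\Omega)$. Convex combinations preserve tightness and uniform integrability, so $\mathfrak D$ is compact by Lemma \ref{lem:compact}(i). Its topology therefore coincides with that of weak convergence. The map $P\mapsto\mu^P$ is continuous from $\mathfrak D$ to $\mathfrak F$. Hence $P\mapsto\cR^*(\mu^P)$ maps $\mathfrak D$ to nonempty convex subsets of $\mathfrak D$.

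Let $P^n\to P$ and $\tilde P^n\to\tilde P$ in $\mathfrak D$, with $\tilde P^n\in\cR^*(\mu^{P^n})$. By Lemma \ref{lem:compact}(ii), $\tilde P\in\cR(\mu^P)$. The same lemma, \eqref{integrate}, Proposition \ref{prop:value} and dominated convergence give
\[
J(\mu^P,\tilde P)=\lim_nJ(\mu^{P^n},\tilde P^n)=\lim_n\int\cV^{\mu^{P^n}}(0,x)\,\lambda(\dd x)=\int\cV^{\mu^P}(0,x)\,\lambda(\dd x).
\]
So $\tilde P\in\cR^*(\mu^P)$, and the correspondence has a closed graph. View $\mathfrak D$ as a compact convex set of signed measures with the weak topology. The Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB} provides a fixed point, which is a relaxed MFG solution.
\end{proof}

\section*{Appendix}
\setcounter{theorem}{0}\setcounter{lemma}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{theorem}[Krylov--Safonov estimate \cite{KS,Wan,KST}]\label{app:ks}
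Let $B\subset\R^d$ be open and convex, of diameter at most $2$. Let $Z:(-1,1)\times B\to[0,\infty]$ be a lower semicontinuous viscosity supersolution of $\partial_tZ=\cM(\nabla^2Z)-|\nabla Z|$, with $|\{Z\ge1,\ t\le-1/2\}|\ge\delta>0$. Then for each $\tau>0$ there is $c=c(d,\beta,\Lambda,\delta,\tau)>0$ such that $Z(t,x)\ge c$ whenever $-4/9\le t\le0$ and $\operatorname{dist}(x,\partial B)\ge\tau$.
\end{theorem}

This is the interior weak Harnack inequality, applied along a chain of cylinders. The statement for semicontinuous $Z$ follows from the continuous case by inf-convolution of $\min(Z,1)$.

\begin{theorem}[\cite{RW,TW}]\label{app:srbm}
Fix $b\in\R^d$ and a nonsingular matrix $\sigma$. The system \eqref{state} with these constant coefficients has a weak solution from every $x\in\R^d_+$ if and only if $R$ is completely-S. In that case the law of $(X,K)$ is unique and depends measurably on $x$.
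\end{theorem}

For a sequence of functions $Z_n$, the \emph{lower limit} is
\[
(\lowlim Z_n)(z)=\inf\Big\{\liminf_nZ_n(z_n):z_n\to z\Big\}.
\]
The sequence \emph{epi-converges} to $Z$ if $Z=\lowlim Z_n$ and, for every $z$, there are $z_n\to z$ with $Z_n(z_n)\to Z(z)$. On a separable metric space, every sequence has an epi-convergent subsequence \cite[Theorem 8.5]{DM}.

\begin{lemma}[Stability, {\cite[Section 6]{CIL}}]\label{app:stab}
Let $Z_n$ be supersolutions for continuous data $(F_n,h_n)$ that converge locally uniformly to $(F,h)$. If the $Z_n$ are locally uniformly bounded below, then $\lowlim Z_n$ is a supersolution for $(F,h)$, possibly taking the value $+\infty$. The symmetric statement holds for subsolutions.
\end{lemma}

\begin{proof}
A finite strict local minimum of $\lowlim Z_n-\varphi$ at $z$ is the limit of local minima $z_n$ of $Z_n-\varphi$ along a subsequence. Since $I(x_n)\subset I(x)$ for large $n$, the alternative in Definition \ref{def:visc} passes to the limit.
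\end{proof}

\end{document}
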